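\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\A}{\mathcal A}
\newcommand{\tc}{t_{\mathrm c}}

\begin{document}

\title{A Short Proof of the Cheapest Repayment Rule\\
for Student Loans with Compound Interest}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a loan that compounds at a fixed rate above the borrower's discount
rate, is repaid at a speed confined between two deterministic positive bounds,
and is forgiven at a fixed date in exchange for a proportional tax. Guasoni,
Huang, and Khalili found the repayment strategy of least present cost: up to a
critical balance, pay as fast as possible; above it, pay as fast as possible
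until a critical horizon and as slowly as possible afterwards. We give a short
proof of this theorem under its original hypotheses. One identity expresses the
cost of every strategy, and two pointwise inequalities bound it from below by a
value that the stated rule attains. The cases of equality identify all optimal
strategies.
\end{abstract}

\section{Introduction}

A federal student loan can end in two ways. The borrower may clear the debt, or
may keep up income-driven payments until the remainder is forgiven and taxed.
Interest rewards paying early, while forgiveness rewards not paying at all.
Because payments stop once the debt is cleared, the cost of the loan is not a
linear function of the repayment strategy, even though the balance follows a
linear equation.

Guasoni, Huang, and Khalili \cite{GHK} resolved this tradeoff in a deterministic
model with compound interest. Only two strategies matter. The \emph{max}
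strategy always pays the largest affordable amount. The \emph{max-min} strategy
does so until a critical horizon and then drops to the smallest permitted
amount. The first is optimal up to a critical initial balance, and the second
beyond it. This is also the main theorem of Guasoni and Huang
\cite[Theorem 2.1]{GH}.

The proof in \cite[Section 4]{GH} has three stages. An exchange argument first
restricts attention to strategies that switch once, from maximum to minimum
payments. The switching time is then optimized separately for large, small, and
intermediate balances, which requires showing that the payoff date, an implicit
function of the switching time, is continuous and almost everywhere
differentiable. Lastly, the two surviving costs are compared as functions of the
balance. We know of no proof along other lines.

This paper proves the same theorem by a direct lower bound on the cost of an
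arbitrary strategy. The idea is to put a price on each dollar of the
\emph{initial} balance. Let $\beta$ be the excess of the loan rate over the
discount rate, $\omega$ the tax rate, and $T$ the forgiveness date. A dollar
retired at time $s$ has present cost $e^{\beta s}$, and a dollar left to be
forgiven has present cost $\omega e^{\beta T}$. Up to a constant, the cost of a
strategy is therefore the integral of the difference of these prices against the
amounts retired. This difference increases with time and changes sign at most
once, and both optimal strategies follow from these two facts. No reduction to
switching strategies is needed, no switching time is optimized, and the payoff
date is never differentiated.

Several ingredients are borrowed. The model, the theorem, and the critical
quantities come from \cite{GHK,GH}. So does the weight
$e^{-rs}(1-\omega e^{\beta(T-s)})$, which appears in \cite{GH} in the definition
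of the critical balance and in computations for strategies with one switch; here
it represents the cost of all strategies at once. Inequality \eqref{eq:cross}
below is the classical single-crossing argument behind Steffensen's inequality
\cite{St}, the Neyman--Pearson lemma \cite{NP}, and the bathtub principle
\cite[Theorem 1.14]{LL}. An estimate of the same kind drives the exchange
argument in \cite[Lemma 4.2]{GH}, where it improves a given strategy while
preserving its end date. We use it instead to compare a strategy directly with
the optimal value. None of these results is assumed in what follows.

Like the theorem itself, our argument concerns compound interest. We do not
treat the variant with simple interest, for which \cite[Section 3]{GH} gives
partial results.

Section \ref{sec:main} sets out the model and states the theorem, together with
a description of all optimal strategies. Section \ref{sec:proofs} proves both,
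and Section \ref{sec:conc} concludes.

\section{Model and Main Result}\label{sec:main}

Fix a discount rate $r>0$, a spread $\beta>0$, a forgiveness date $T>0$, and a
tax rate $\omega\in(0,1)$. The minimum and maximum payment rates are Lebesgue
integrable functions $m,M:[0,T]\to(0,\infty)$ with $m(t)<M(t)$ for all $t$. Let
$\A$ be the set of Lebesgue measurable functions $\alpha$ on $[0,T]$ with
$m\le\alpha\le M$. Given an initial balance $x>0$ and a strategy $\alpha\in\A$,
the balance solves
\begin{equation}\label{eq:b}
db_t=(r+\beta)b_t\,dt-\alpha_t\,dt,\qquad b_0=x,
\end{equation}
and the loan ends at $\tau:=\inf\{t\in[0,T]:b_t=0\}\wedge T$, where
$\inf\emptyset=\infty$. The cost of $\alpha$ and the least cost are
\begin{equation}\label{eq:J}
J(x,\alpha):=\int_0^\tau e^{-rs}\alpha_s\,ds+\omega e^{-r\tau}b_\tau,
\qquad
v(x):=\inf_{\alpha\in\A}J(x,\alpha).
\end{equation}
The critical horizon and the max-min strategy are
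\[
\tc:=\Big(T+\frac{\log\omega}{\beta}\Big)^+\in[0,T),
\qquad
\bar\alpha:=M1_{[0,\tc]}+m1_{(\tc,T]}\in\A .
\]

\begin{theorem}[\cite{GHK}; {\cite[Theorem 2.1]{GH}}]\label{th:main}
Exactly one $t^*\in(\tc,T)$ satisfies
\begin{equation}\label{eq:tstar}
\int_{\tc}^{t^*}e^{-rs}M(s)\big(1-\omega e^{\beta(T-s)}\big)\,ds
=\int_{\tc}^{T}e^{-rs}m(s)\big(1-\omega e^{\beta(T-s)}\big)\,ds .
\end{equation}
Set $x^*:=\int_0^{t^*}e^{-(r+\beta)s}M(s)\,ds>0$.
\begin{itemize}
\item[(i)] If $0<x\le x^*$, then the max strategy $M$ is optimal, and $v(x)$
equals
\begin{equation}\label{eq:v2}
v_2(x):=\int_0^{t_M}e^{-rs}M(s)\,ds,
\quad\text{where $t_M>0$ solves}\quad
\int_0^{t_M}e^{-(r+\beta)s}M(s)\,ds=x .
\end{equation}
\item[(ii)] If $x\ge x^*$, then the max-min strategy $\bar\alpha$ is optimal,
and $v(x)$ equals
\begin{equation}\label{eq:v1}
v_1(x):=\int_0^Te^{-rs}\bar\alpha_s\,ds
+\omega e^{\beta T}\Big(x-\int_0^Te^{-(r+\beta)s}\bar\alpha_s\,ds\Big).
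\end{equation}
\end{itemize}
\end{theorem}

Splitting the integrals in \eqref{eq:v1} at $\tc$ gives the expression for $v_1$
in \cite{GH}. We include $x=x^*$ in both parts because the two strategies tie at
that balance. Apart from this tie, the borrower has essentially no other
cheapest choice.

\begin{corollary}\label{cor:unique}
A strategy $\alpha\in\A$ is optimal if and only if either $x\le x^*$ and
$\alpha=M$ a.e.\ on $[0,t_M]$, or $x\ge x^*$ and $\alpha=\bar\alpha$ a.e.\ on
$[0,T]$.
\end{corollary}

\section{Proofs for Section \ref{sec:main}}\label{sec:proofs}

Lemma \ref{lem:cost} rewrites the cost as a single integral, and Lemma
\ref{lem:bound} bounds that integral from below. The theorem follows by checking
that the two named strategies reach the bound. Throughout, write
\[
\mu(ds):=e^{-(r+\beta)s}\,ds,\qquad
h(s):=e^{\beta s}-\omega e^{\beta T},\qquad
F(t):=\int_0^t hM\,d\mu .
\]
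The function $h$ is strictly increasing, with $h\le0$ on $(0,\tc]$ and $h>0$ on
$(\tc,T]$. (The first interval is empty if $\tc=0$.) In particular, $F$ is
continuous and strictly increasing on $[\tc,T]$. Adding $F(\tc)$ to both sides
turns \eqref{eq:tstar} into
\begin{equation}\label{eq:Fstar}
F(t^*)=\int_0^T h\bar\alpha\,d\mu .
\end{equation}
As $0<m<M$, the right side lies strictly between $F(\tc)$ and $F(T)$. Hence
$t^*\in(\tc,T)$ exists and is unique.

\begin{lemma}\label{lem:cost}
For all $x>0$ and $\alpha\in\A$, we have $\int_0^\tau\alpha\,d\mu\le x$, with
equality if $\tau<T$, and
\begin{equation}\label{eq:cost}
J(x,\alpha)=\omega e^{\beta T}x+\int_0^\tau h\alpha\,d\mu .
\end{equation}
\end{lemma}

\begin{proof}
Solving \eqref{eq:b} gives
\begin{equation}\label{eq:bsol}
e^{-(r+\beta)t}b_t=x-\int_0^t\alpha\,d\mu .
\end{equation}
By continuity $b_\tau\ge0$, with equality if $\tau<T$, which is the first claim.
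Moreover,
\[
e^{-r\tau}b_\tau=e^{\beta T}\Big(x-\int_0^\tau\alpha\,d\mu\Big),
\]
by \eqref{eq:bsol} if $\tau=T$, and because both sides vanish if $\tau<T$.
Substitute this in \eqref{eq:J} and use $e^{-rs}ds=e^{\beta s}\mu(ds)$.
\end{proof}

Given $x>0$, let $u$ be the unique time in $(0,t^*]$ such that
\[
\int_0^u M\,d\mu=x\wedge x^* .
\]
Thus $u=t_M$ if $x\le x^*$, and $u=t^*$ if and only if $x\ge x^*$.

\begin{lemma}\label{lem:bound}
For all $x>0$ and $\alpha\in\A$, we have $\int_0^\tau h\alpha\,d\mu\ge F(u)$.
\end{lemma}

\begin{proof}
\emph{Case 1: $\tau=T$ and $u>\tc$.} The sign of $h$ gives
$h\alpha\ge h\bar\alpha$ on $(0,T]$. By \eqref{eq:Fstar} and $\tc<u\le t^*$,
\begin{equation}\label{eq:sign}
\int_0^Th\alpha\,d\mu\ \ge\ \int_0^Th\bar\alpha\,d\mu\ =\ F(t^*)\ \ge\ F(u).
\end{equation}

\emph{Case 2: $\tau<T$ or $u\le\tc$.} The function
$\delta:=\alpha1_{[0,\tau]}-M1_{[0,u]}$ is nonpositive on $[0,u]$ and
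nonnegative on $(u,T]$. As $h$ is increasing, $h\delta\ge h(u)\delta$ on
$[0,T]$. Integrating,
\begin{equation}\label{eq:cross}
\int_0^\tau h\alpha\,d\mu-F(u)\ \ge\
h(u)\Big(\int_0^\tau\alpha\,d\mu-(x\wedge x^*)\Big).
\end{equation}
If $u\le\tc$, then $x<x^*$, and both factors on the right are nonpositive by
Lemma \ref{lem:cost}. If $u>\tc$, then $\tau<T$, so $\int_0^\tau\alpha\,d\mu=x$
and both factors are nonnegative.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
By the two lemmas, any strategy with $\int_0^\tau h\alpha\,d\mu\le F(u)$ is
optimal, and its cost is $\omega e^{\beta T}x+F(u)$.

(i) Let $x\le x^*$ and $\alpha=M$. By \eqref{eq:bsol}, $\tau=t_M=u$ and
$b_\tau=0$. Hence $\int_0^\tau hM\,d\mu=F(u)$, so $M$ is optimal, and its cost
\eqref{eq:J} is $v_2(x)$.

(ii) Let $x\ge x^*$ and $\alpha=\bar\alpha$. Since
$\int_0^{\tc}\bar\alpha\,d\mu<x^*\le x$, \eqref{eq:bsol} gives $\tau>\tc$. Thus
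$h>0$ on $(\tau,T]$, and
\[
\int_0^\tau h\bar\alpha\,d\mu\ \le\ \int_0^Th\bar\alpha\,d\mu\ =\ F(t^*)\ =\ F(u).
\]
So $\bar\alpha$ is optimal, with cost
$\omega e^{\beta T}x+\int_0^Th\bar\alpha\,d\mu=v_1(x)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:unique}]
The listed strategies have the same cost as $M$ and $\bar\alpha$, respectively,
so they are optimal. Conversely, an optimal $\alpha$ gives equality in Lemma
\ref{lem:bound}. In Case 1, equality throughout \eqref{eq:sign} forces
$\alpha=\bar\alpha$ a.e., because $h$ has at most one zero. It also forces
$u=t^*$, that is, $x\ge x^*$. In Case 2, both sides of \eqref{eq:cross} vanish,
so $(h-h(u))\delta=0$ a.e., and therefore $\delta=0$ a.e. As $\alpha$ and $M$
are positive, this means that $\tau=u$ and $\alpha=M$ a.e.\ on $[0,u]$. Since
$\tau\le t^*<T$, Lemma \ref{lem:cost} gives $x=\int_0^uM\,d\mu\le x^*$, whence
$u=t_M$.
\end{proof}

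\section{Conclusion}\label{sec:conc}

With compound interest and deterministic payment bounds, the least cost of a
loan of any size is given by one formula,
\[
v(x)=\omega e^{\beta T}x+F(u).
\]
Its first term is the cost of leaving the whole balance to be forgiven, and its
second is the net effect of the payments. The proof also explains the two
thresholds. After the critical horizon, retiring a dollar costs more than having
it forgiven, so a borrower who reaches forgiveness can do no better than a net
effect of $F(t^*)$. A borrower who clears the debt can do no better than
$F(t_M)$. The critical balance is the one at which the payoff date $t_M$ reaches
$t^*$.

\end{document}
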